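Claude

*Autonomous unpublished manuscript*

Research Article

# A Self-Adaptive Step Size Can Destroy Last-Iterate Rates and Strong Convergence of a Tseng–Ishikawa Algorithm on Linear Problems

Yin, Wu, and Wen combined an Ishikawa step for an operator $T$ with a Tseng step for an operator $f$. The step size starts at $\varsigma_0$ and is reduced by a self-adaptive rule with parameter $\beta$. We study their algorithm, with constant relaxation parameters, on unconstrained problems where $f$ is linear, monotone, and $\kappa$-Lipschitz and $T$ is linear and nonexpansive. With a fixed step size below $1/\kappa$, the iterates converge strongly and the residual is $O(n^{-1/4})$. We prove that the rule can destroy each of these properties exactly when $\varsigma_0\kappa>\beta$. In that case, the last-iterate residual has no dimension-free rate. In infinite dimensions, it can decay arbitrarily slowly along a subsequence, and the iterates can converge weakly but not strongly.

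## 1. Introduction

Consider a closed convex set $C$ in a real Hilbert space $H$ and two operators $f,T\colon H\to H$. We are concerned with finding $x^\dagger\in C$ such that

$$Tx^\dagger=x^\dagger\quad\text{and}\quad\langle f(x^\dagger),x-x^\dagger\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Standard methods for the variational inequality in (1) are those of Korpelevich [1] and Tseng [2], together with relaxed versions [3]. They are often run with a self-adaptive step size [4, 5], which replaces the Lipschitz constant of $f$ by observed difference quotients. Yin, Wu, and Wen [6] alternate such a Tseng step with an Ishikawa step [7]. Their main theorem asserts weak convergence for quasimonotone $f$ and pseudocontractive $T$ under some further conditions. It gives no rate.

For well-behaved operators, earlier work suggests that more should be true. For monotone Lipschitz $f$, the residual of the last extragradient iterate has the sharp rate $n^{-1/2}$ [8–10]. Shen and Kılınç-Karzan [11] recently obtained last-iterate rates with adaptive step sizes. Moreover, the powers of an asymptotically regular linear nonexpansive operator converge strongly [12].

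The purpose of this paper is to show that neither a last-iterate rate nor strong convergence can be added to the theorem of [6], even for linear problems, and that the self-adaptive rule is the cause. We take $C=H$, a monotone linear $f$ with $\|f\|\le\kappa$, a nonexpansive linear $T$, and constant relaxation parameters. The rule can change the step size only if $\varsigma_0\kappa>\beta$. Under this condition, we construct:

(i) finite-dimensional problems, of growing dimension, whose residual exceeds a fixed multiple of the initial distance to the solution at arbitrarily late iterations;

(ii) for each prescribed rate, one infinite-dimensional problem that violates it;

(iii) an infinite-dimensional problem whose iterates converge weakly but not strongly.

On all these problems, keeping the step size at $\varsigma_0$ gives strong convergence and a residual of order at most $n^{-1/4}$. The total reduction of the step size can be made as small as desired.

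The closest earlier constructions concern weak convergence without strong convergence. Those of Genel and Lindenstrauss [13] and Hundal [14] are nonlinear. Those of Paszkiewicz [15] and Kopecká and Müller [16] are linear, but they apply projections in a specially chosen order. We borrow from these works the idea of moving a vector through many orthogonal positions with summable loss. Here the order is fixed, and the algorithm itself must produce the step sizes that steer the vector. Arbitrarily slow convergence of the *distance to the limit* is known for linear alternating projections [17]. Statement (ii) concerns the *residual*, which does have a rate in that setting.

## 2. Preliminaries

Throughout, we fix parameters

$$\alpha,\beta\in(0,1),\qquad\varpi\in[0,1),\qquad\zeta\in(0,1],\qquad\varsigma_0>0,$$

and put $\mu=\alpha(1+\varpi)\in(0,2)$ and $\rho=\beta/(4\varsigma_0)$. Positive constants $c,K$ and the constants in $O(\cdot)$ depend only on these parameters and on the Lipschitz bounds named in the statement being proved. For vectors, $O(\cdot)$ refers to the Hilbert norm.

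A *linear problem with constant $\kappa$* is a triple $(H,f,T)$ such that

(A1) $f$ is linear, $\|f\|\le\kappa$, and $\langle fx,x\rangle\ge0$ for all $x\in H$;

(A2) $T$ is linear and $\|T\|\le1$.

Its solution set and residual are

$$\Gamma=\ker f\cap\operatorname{Fix}(T),\qquad r(u)=\|fu\|+\|u-Tu\|.$$

Orthogonal sums of linear problems with constant $\kappa$ are again of this kind. We write

$$S=(1-\alpha)I+\alpha T\big((1-\varpi)I+\varpi T\big),\qquad R(\lambda)=I-\zeta\lambda f+\zeta\lambda^2f^2,$$

and note that

$$I-S=\alpha(I+\varpi T)(I-T)=\mu(I-T)-\alpha\varpi(I-T)^2.\tag{2}$$

The first lemma is the linear case of standard estimates (compare [2, 6]).

**Lemma 1.** *For a linear problem with constant $\kappa$, all $u,v\in H$, and $0<\lambda\le1/\kappa$,*

$$\|Su\|^2\le\|u\|^2-\alpha(1-\alpha)(1-\varpi)^2\|u-Tu\|^2,$$

$$\|R(\lambda)v\|^2\le\|v\|^2-\zeta\lambda^2(1-\lambda^2\kappa^2)\|fv\|^2.$$

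*Proof.* Write $S=(1-\alpha)I+\alpha T_1$. Since $\|T_1\|\le1$, we have $\|Su\|^2\le\|u\|^2-\alpha(1-\alpha)\|u-T_1u\|^2$. By (2), $\|u-T_1u\|\ge(1-\varpi)\|u-Tu\|$.

Next, let $w=v-\lambda fv$. From $\langle fw,w\rangle\ge0$ we get

$$\|v-\lambda fw\|^2\le\|v\|^2+\lambda^2\|fw-fv\|^2-\lambda^2\|fv\|^2.$$

Now use $\|fw-fv\|\le\lambda\kappa\|fv\|$ and $R(\lambda)v=(1-\zeta)v+\zeta(v-\lambda fw)$. □

Our examples use transport on the real line. For a bounded smooth function $h$ with $|h'|\le1/2$, the formula

$$(U_hz)(\xi)=\sqrt{1-h'(\xi)}\;z(\xi-h(\xi))$$

defines a unitary operator on $L^2(\mathbb R)$ that preserves nonnegativity. We put

$$[z]=\max_{0\le i\le2}\sup_{\mathbb R}|z^{(i)}|,\qquad|h|_\Omega=\max_{0\le i\le3}\sup_\Omega|h^{(i)}|.$$

Let $a,b$, and $d\ge0$ be smooth functions, with $|a|_{\mathbb R},|b|_{\mathbb R},|d|_{\mathbb R}$ below a sufficiently small constant depending on the parameters. Define

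$$F=\rho(I-U_{a/\rho}),\qquad T_0=(1-d)U_b,\qquad V_\lambda=\mu b+\zeta\lambda a.\tag{3}$$

Then $(L^2(\mathbb R),F,T_0)$ is a linear problem with constant $2\rho$. Let $\Phi_\lambda$ denote its operator $R(\lambda)S$. By Lemma 1, $\|\Phi_\lambda\|\le1$ for $0<\lambda\le\varsigma_0$.

**Lemma 2.** *Let $0<\lambda\le\varsigma_0$, and let $z\in C^2(\mathbb R)$ be supported in $[p,q]$, where $q-p\le2$. Put $\Omega=[p-1,q+1]$ and $z^+=(1-\mu d)U_{V_\lambda}z$.*

*(i) If $|a|_\Omega,|b|_\Omega,|d|_\Omega\le\delta$, then*

$$\|Fz\|+\|z-T_0z\|+\|z-U_bz\|\le K\delta[z],\qquad\|\Phi_\lambda z-z^+\|\le K\delta^2[z].$$

*(ii) The function $z^+$ is supported in $[p^+,q^+]\subset\Omega$, where $p^+=p+V_\lambda(p^+)$ and $q^+=q+V_\lambda(q^+)$. If $|d|_\Omega\le\eta\le1/2$ and the first three derivatives of $V_\lambda$ are bounded by $\eta$ on $\Omega$, then*

$$q^+-p^+\le(1+K\eta)(q-p),\qquad[z^+]\le(1+K\eta)[z],\qquad\|z^+\|\ge(1-K\eta)\|z\|.$$

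*Proof.* (i) Each of $F/\rho$, $I-T_0$, and $I-U_b$ has the form

$$(Ez)(\xi)=z(\xi)-g(\xi)z(\xi-h(\xi)),$$

where $1-g,g',h,h'$ are $O(\delta)$ on $\Omega$. By the global smallness assumption, two such operators keep the support inside $\Omega$. The mean value theorem gives $\sup|Ez|\le K\delta\|z\|_{C^1}$ and $\|Ez\|_{C^1}\le K\delta[z]$. This proves the first bound. It also shows that a product of two or more of these operators, as they occur in $\Phi_\lambda$, maps $z$ to $O(\delta^2[z])$. Hence, by (2),

$$\Phi_\lambda z=z-\mu(I-T_0)z-\zeta\lambda Fz+O(\delta^2[z]).$$

For $h=a/\rho$, $b$, or $V_\lambda$, Taylor's formula gives $U_hz=z-hz'-\frac12h'z+O(\delta^2[z])$. Thus both $\Phi_\lambda z$ and $z^+$ equal

$$z-\mu dz-V_\lambda z'-\tfrac12V_\lambda'z+O(\delta^2[z]).$$

(ii) The map $\xi\mapsto\xi-V_\lambda(\xi)$ is an increasing bijection whose derivative on $\Omega$ is at least $1-\eta$. This gives the claims about the support. The factor $g=(1-\mu d)\sqrt{1-V_\lambda'}$ satisfies $g-1,g',g''=O(\eta)$ on $\Omega$, so the chain rule bounds $[z^+]$. The last inequality holds because $U_{V_\lambda}$ is unitary. □

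We now specify $a$ and $b$. Let $\lambda_0\in(0,\varsigma_0]$, and let $(\varepsilon_j)_{j\ge0}$ be a finite or infinite positive geometric sequence with small sum. Put

$$\lambda_j=\lambda_{j-1}-\varepsilon_j\quad(j\ge1),\qquad\omega_j=\varepsilon_j^{12}\quad(j\ge0).$$

Let $\ell_0\equiv\omega_0$. For $j\ge1$, let $\ell_j$ be the affine function with

$$\ell_j(\lambda_{j-1})=\omega_{j-1},\qquad\ell_j(\lambda_j)=\omega_j.$$

Divide the line into cells $Q_j=[20j,20j+20)$, with $Q_0$ extended to $-\infty$. If there is a last index $J$, extend $Q_J$ to $+\infty$ and set $\ell_{J+1}=\ell_J$ and $\varepsilon_{J+1}=\varepsilon_J$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,10]$ and $1$ on $[11,\infty)$. For $\xi\in Q_j$, set

$$V_\lambda(\xi)=(1-\chi(\xi-20j))\,\ell_j(\lambda)+\chi(\xi-20j)\,\ell_{j+1}(\lambda).\tag{4}$$

This expression is smooth in $\xi$ and affine in $\lambda$, so it determines $a$ and $b$ through (3). We call this construction the *track* of $\lambda_0$ and $(\varepsilon_j)$. It satisfies

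$$V_\lambda=\ell_j(\lambda)\ \text{ on }[20j-9,20j+10],\qquad V_{\lambda_j}=\omega_j\ \text{ on }[20j-9,20j+30],\tag{5}$$

$$|a|_\Omega+|b|_\Omega=O(\varepsilon_j^{11})\quad\text{for }\Omega=[20j-9,20j+30].\tag{6}$$

The constant in (6) depends on the ratio of the geometric sequence, which will be fixed in terms of the parameters. We also fix a smooth $\psi\ge0$ supported in $[0,1]$ with $\|\psi\|=1$.

**Lemma 3** (see [18]). *If $Z_n$ is a sum of $n\ge1$ independent random variables with values in $[0,2]$ and mean $\mu$, then $\Pr(|Z_n-\mu n|\ge h)\le2\exp(-h^2/(2n))$ for all $h>0$.*

## 3. Main Results

For a linear problem with $C=H$ and constant relaxation parameters, Algorithm 1 of [6] takes the following form.

*Algorithm 1.* Choose $u_0\in H$ and set $n=0$.

*Step 1.* Compute $v_n=Su_n$.

*Step 2.* Compute $w_n=v_n-\varsigma_nfv_n$ and

$$u_{n+1}=(1-\zeta)v_n+\zeta w_n+\zeta\varsigma_n(fv_n-fw_n)=R(\varsigma_n)v_n.$$

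*Step 3.* Put

$$\varsigma_{n+1}=\min\{\varsigma_n,\gamma_n\},\qquad\gamma_n=\frac{\beta\|w_n-v_n\|}{\|fw_n-fv_n\|}=\frac{\beta\|fv_n\|}{\|f^2v_n\|},\tag{7}$$

where $\gamma_n=\infty$ if $f^2v_n=0$. Increase $n$ by one and repeat.

*Remark 1.* Linear problems satisfy conditions (C1)–(C3) of [6]. Indeed, $f$ is monotone and weakly continuous, all its zeros solve the dual variational inequality, $T$ is a $1$-Lipschitz pseudocontraction, and $0\in\Gamma$. Our parameter range contains every constant choice allowed in [6].

*Remark 2.* We always have $\min\{\varsigma_0,\beta/\kappa\}\le\varsigma_n\le\varsigma_0$. In particular, the step size is constant if $\varsigma_0\kappa\le\beta$. Also, (2) gives

$$\big|\|fv_n\|-\|fu_n\|\big|\le2\kappa\|u_n-Tu_n\|,\qquad\|fv_n\|\le(1+2\kappa)r(u_n).\tag{8}$$

We first record the positive results for comparison. The arguments are standard (compare [12, 19]).

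**Proposition 1.** *Consider a linear problem with constant $\kappa<1/\varsigma_0$, and let $D=\operatorname{dist}(u_0,\Gamma)$.*

*(i) Algorithm 1 satisfies $\sum_nr(u_n)^2\le KD^2$, and $u_n$ converges weakly to a point of $\Gamma$.*

*(ii) If the step size is kept at $\varsigma_0$, then $r(u_n)\le KD(n+1)^{-1/4}$ and $u_n$ converges strongly.*

*Proof.* Subtracting a point of $\Gamma$ from $u_0$ subtracts it from every iterate and changes neither step sizes nor residuals. Thus Lemma 1 and (8) give, with adaptive or fixed steps,

$$c\,r(u_n)^2\le\|u_n-z\|^2-\|u_{n+1}-z\|^2,\quad\forall z\in\Gamma.\tag{9}$$

This proves the bound in (i). By linearity, all weak cluster points lie in $\Gamma$, and weak convergence follows from Fejér monotonicity.

For (ii), we may assume $u_0\perp\Gamma$. The operator $\Psi=R(\varsigma_0)S$ is nonexpansive, so $\|u_{n+1}-u_n\|$ is nonincreasing. This quantity is at most $Kr(u_n)$, and hence at most $KD(n+1)^{-1/2}$. By (9), $c\,r(u_n)^2\le2D\|u_{n+1}-u_n\|$, which gives the rate. Finally, $\Psi^n(I-\Psi)x\to0$ for every $x$. The range of $I-\Psi$ is dense in $\Gamma^\perp$, since $\operatorname{Fix}(\Psi^*)=\operatorname{Fix}(\Psi)=\Gamma$. Hence $u_n\to0$. □

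The rule (7) leaves no rate in place of (ii).

**Theorem 1.** *Suppose that $\varsigma_0\kappa>\beta$.*

*(i) There is $c>0$ such that, for every $N$, some finite-dimensional linear problem with constant $\kappa$ and $\Gamma=\{0\}$ has a run of Algorithm 1 with $\|u_0\|=1$ and*

$$r(u_n)\ge c\quad\text{for some }n\ge N.$$

*(ii) For every positive sequence $\sigma_n\to0$, some linear problem on a separable Hilbert space, with constant $\kappa$ and $\Gamma=\{0\}$, has a run of Algorithm 1 with*

$$\limsup_{n\to\infty}r(u_n)/\sigma_n=\infty.$$

Both parts follow from the next lemma. In its proof, a bump moves along a track and feeds a small signal into a second component. There $f$ is multiplication by a function $k$, and the signal dominates the quotient in (7). The rule therefore reads the value of $k$ at the position of the bump. Each new value lowers the step size, and each lower step size accelerates the bump.

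**Lemma 4.** *Let $\beta/\varsigma_0\le\kappa'<\kappa''<1/\varsigma_0$. There is $c>0$ with the following property. Let $(H',f',T')$ be a linear problem with constant $\kappa'$ and $\|T'\|<1$, where $H'=\{0\}$ is allowed. Let $u'\in H'$, $t>0$, and $N\in\mathbb N$.*

*Then there are a separable linear problem $(H'',f'',T'')$ with constant $\kappa''$ and $\|T''\|<1$, a vector $u''\in H''$ of norm $t$, and an index $\bar n\ge N$ such that the run on the orthogonal sum from $(u',u'')$ satisfies*

$$\|fv_{\bar n}\|\ge ct,\qquad fv_n\ne0\quad(0\le n\le\bar n).$$

*Proof.* Scaling $u_0$ does not affect (7), so we may take $t=1$. Use the track with

$$\lambda_0=\beta/\kappa',\qquad\varepsilon_j=2^{j-J}\varepsilon\quad(0\le j\le J).$$

The number $\varepsilon$ is chosen small in terms of the parameters, $\kappa'$, and $\kappa''$ only. In particular, $\lambda_J\ge\lambda_0-2\varepsilon>\beta/\kappa''$. No constant below depends on $J$.

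By Lemma 1, the $H'$-component $v_n'$ of $v_n$ has norm at most $(1-\alpha+\alpha\|T'\|)^n\|u'\|$, whatever the step sizes in $(0,\varsigma_0]$. We can therefore choose $J\ge1$ so large that

$$1/\omega_0\ge N,\qquad\|v_n'\|\le\varepsilon_0^{10}\quad\text{for all }n\ge1/\omega_0.\tag{10}$$

For $\xi\in Q_j$, put

$$k(\xi)=\beta/\lambda_j,\qquad m(\xi)=(1-\chi(\xi-20j))\,\varepsilon_j^7+\chi(\xi-20j)\,\varepsilon_{j+1}^7.$$

Both functions are nondecreasing, and $\kappa'\le k\le\kappa''$. Take $d=m^2$ in (3). On $H''=L^2(\mathbb R)\oplus L^2(\mathbb R)$, define

$$f''(x,y)=(Fx,ky),\qquad T''(x,y)=(T_0x,\,mU_bx),\qquad u''=(\psi,0).$$

Then $f''$ is monotone and $\|f''\|\le\kappa''$. Also $\|T''\|<1$, because $(1-m^2)^2+m^2\le1-\varepsilon_0^{14}/2$.

Let $(x_n,y_n)$ and $v_n''=(\tilde x_n,\tilde y_n)$ be the $H''$-components of $u_n$ and $v_n$. Then $x_{n+1}=\Phi_{\varsigma_n}x_n$. Using the actual step sizes, define

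$$z_0=\psi,\qquad z_{n+1}=(1-\mu m^2)U_{V_{\varsigma_n}}z_n.$$

These functions are nonnegative. Starting from $[0,1]$, Lemma 2(ii) gives intervals $[p_n,q_n]$ containing their supports. Define $j(n)$ by $q_n\in Q_{j(n)}$. Let $\bar n$ be the first index with $j(n)=J$, or $\infty$ if there is none.

We prove the following by induction for $n\le\bar n$:

$$q_n-p_n\le2,\qquad[z_n]\le2[\psi],\qquad\|z_n\|\ge1/2,\tag{11}$$

$$\varsigma_n\ge\lambda_{j(n)}-\varepsilon_{j(n)}^2,\tag{12}$$

$$\varsigma_n\le\lambda_l+\varepsilon_l^2\quad\text{for every }l\ge0\text{ with }q_n\ge20l+8.\tag{13}$$

They hold at $n=0$. Assume that they hold at all indices up to $n$.

*Motion of the bump.* Let $i\le n$, $j=j(i)$, and $\Omega=[p_i-1,q_i+1]$. By (11), $\Omega\subset[q_i-3,q_i+1]$.

Suppose first that $q_i<20j+8$. By (5), $V_{\varsigma_i}$ equals the constant $\ell_j(\varsigma_i)$ on $\Omega$. For $j=0$, this constant is $\omega_0$. For $j\ge1$, (12) and (13) place $\varsigma_i$ within $\varepsilon_j^2$ of $[\lambda_j,\lambda_{j-1}]$. The constant is then within $\varepsilon_j^{13}$ of $[\omega_{j-1},\omega_j]$.

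Suppose next that $q_i\ge20j+8$. Then $|\varsigma_i-\lambda_j|\le\varepsilon_j^2$, and $V_{\varsigma_i}=\omega_j+\zeta(\varsigma_i-\lambda_j)a$ on $\Omega$.

In both cases, (6) and the smallness of $\varepsilon$ give

$$2^{-13}\omega_j\le V_{\varsigma_i}\le2\omega_j,\qquad V_{\varsigma_i}',\,V_{\varsigma_i}'',\,V_{\varsigma_i}'''=O(\varepsilon_j^{13})\quad\text{on }\Omega.\tag{14}$$

Thus both endpoints move to the right, and $q_i$ spends $O(\varepsilon_j^{-12})$ steps in $Q_j$. Summing a geometric series, we obtain

$$\sum_{i\le n}\varepsilon_{j(i)}^{13}=O(\varepsilon),\qquad\sum_{i\le n}\varepsilon_{j(i)}^{22}=O(\varepsilon_{j(n)}^{10}).\tag{15}$$

Since $|m^2|_\Omega=O(\varepsilon_j^{14})$, Lemma 2(ii) applies at step $i$ with $\eta=O(\varepsilon_{j(i)}^{13})$. By (15), the accumulated factors are $1+O(\varepsilon)$. This proves (11) at $n+1$.

From now on, let $j=j(n)$. As $\|\Phi_{\varsigma_i}\|\le1$, Lemma 2(i), (6), and (15) yield

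$$\|x_i-z_i\|=O(\varepsilon_j^{10})\quad(i\le n).$$

Using Lemma 2(i) again, together with (2), we get

$$\|F\tilde x_n\|=O(\varepsilon_j^{10}).\tag{16}$$

*The signal.* For $i\le n$, the second component satisfies $\tilde y_i=(1-\alpha)y_i+\alpha s_i$ and $y_{i+1}=g_i\tilde y_i$, where

$$s_i=mU_b\big((1-\varpi)x_i+\varpi T_0x_i\big)=mz_i+O(\varepsilon_j^{10}),\qquad g_i=1-\zeta\varsigma_ik(1-\varsigma_ik).$$

The functions $g_i$ take values in $[0,1]$. Since $y_0=0$,

$$\tilde y_n=\alpha\sum_{i=0}^n(1-\alpha)^{n-i}g_i\cdots g_{n-1}\,s_i,$$

where an empty product is $1$. Let $Y_n$ be obtained from this sum by replacing $s_i$ with $mz_i$ and omitting the terms with $n-i>1/\varepsilon_j$. Then

$$\|\tilde y_n-Y_n\|\le O(\varepsilon_j^{10})+(1-\alpha)^{1/\varepsilon_j}=O(\varepsilon_j^{10}).\tag{17}$$

By (14), the endpoints move by less than $1$ during the retained steps. All retained terms are nonnegative, so $Y_n\ge\alpha mz_n$. Moreover, $m\ge\varepsilon_j^7$ on the support of $z_n$. Therefore

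$$\operatorname{supp}Y_n\subset[q_n-3,q_n],\qquad\|Y_n\|\ge\alpha\varepsilon_j^7/2.\tag{18}$$

Combining (16)–(18), we find

$$\|f''v_n''\|=(1+O(\varepsilon_j^3))\|kY_n\|,\qquad\|(f'')^2v_n''\|=(1+O(\varepsilon_j^3))\|k^2Y_n\|.\tag{19}$$

In particular, $fv_n\ne0$. If $n\ge1/\omega_0$, then (10) shows that (19) also holds with $f,v_n$ in place of $f'',v_n''$.

*The next step size.* On the support of $Y_n$, we have $k\le\beta/\lambda_j$. Also $\|f'\|\le\kappa'\le\beta/\lambda_j$. Hence (19) gives

$$\|f^2v_n\|\le\big(\beta/\lambda_j+O(\varepsilon_j^3)\big)\|fv_n\|.$$

For small $\varepsilon$, it follows that $\gamma_n\ge\lambda_j-\varepsilon_j^2$. Since $\lambda_l-\varepsilon_l^2$ decreases with $l$, this proves (12) at $n+1$.

The numbers $\lambda_l+\varepsilon_l^2$ also decrease with $l$. For (13), it therefore suffices to consider the largest $l$ with $q_{n+1}\ge20l+8$, if there is one. Then $q_n\ge20l+7$ and $l\in\{j-1,j\}$. By (14), reaching $q_n\ge7$ takes at least $1/\omega_0$ steps, so (19) holds for the whole sum. By (18), $k\ge\beta/\lambda_l$ on the support of $Y_n$. Thus

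$$\varsigma_{n+1}\le\gamma_n\le\lambda_l+O(\varepsilon_j^3)\le\lambda_l+\varepsilon_l^2.$$

This closes the induction.

By (14), $\bar n$ is finite and $\bar n\ge1/\omega_0\ge N$. At this index $\varepsilon_j=\varepsilon$, so (18) and (19) give $\|fv_{\bar n}\|\ge\alpha\kappa'\varepsilon^7/4$. This bound is independent of $J$, $N$, $u'$, and the given problem. □

*Proof of Theorem 1.* Decreasing $\kappa$ if necessary, we assume $\beta<\varsigma_0\kappa<1$.

(i) Apply Lemma 4 with $H'=\{0\}$, $t=1$, $\kappa''=\kappa$, and a fixed $\kappa'\in(\beta/\varsigma_0,\kappa)$. Let $P$ be the orthogonal projection onto the span of

$$u_i,\ Tu_i,\ T^2u_i,\ v_i,\ fv_i,\ f^2v_i\qquad(0\le i\le\bar n).$$

On this finite-dimensional space, $Pf$ and $PT$ form a linear problem with constant $\kappa$ that has the same run up to $\bar n$. Its solution set is $\{0\}$, because $\|PT\|<1$. The claim follows from (8).

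(ii) Choose $\beta/\varsigma_0=\kappa_0<\kappa_1<\cdots<\kappa$. We add blocks one at a time. The sum of the first $l$ blocks will have constant $\kappa_l$ and satisfy $\|T\|<1$. For some $n_l\ge l$, its run will satisfy

$$\|fv_{n_l}\|>l\sigma_{n_l},\qquad fv_n\ne0\quad(n\le n_l).\tag{20}$$

Property (20) is stable. Suppose that we add any linear problem with constant $\kappa$ and an initial vector of norm at most $\tau$. By Lemma 1, the new components of $u_n$ and $v_n$ always have norm at most $\tau$. The rule can be written as

$$\frac1{\varsigma_{n+1}}=\max\left\{\frac1{\varsigma_n},\frac{\|f^2v_n\|}{\beta\|fv_n\|}\right\},\tag{21}$$

which is continuous wherever $fv_n\ne0$. By induction on $n\le n_l$, the step sizes and the old components tend to their original values as $\tau\to0$, uniformly over the added problem. Hence there is $\tau_l>0$ such that (20) persists for $\tau\le\tau_l$.

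Given the first $l-1$ blocks, put $t_l=2^{-l}\min\{1,\tau_1,\dots,\tau_{l-1}\}$. Let $c_l$ be the constant of Lemma 4 for $\kappa_{l-1}$ and $\kappa_l$. Choose $N\ge l$ with $l\sigma_n<c_lt_l$ for all $n\ge N$. Lemma 4 then supplies block $l$, with initial vector of norm $t_l$, such that (20) holds.

Now take the orthogonal sum of all blocks. It has $\operatorname{Fix}(T)=\{0\}$. Since $\sum_{i>l}t_i\le\tau_l$, its run satisfies (20) for every $l$. The claim again follows from (8). □

We turn to strong convergence. Here the bump must slow down so that it can travel forever, and separate blocks produce the required step sizes.

**Theorem 2.** *Suppose that $\varsigma_0\kappa>\beta$. Some linear problem with constant $\kappa$ on a separable Hilbert space has a run of Algorithm 1 that converges weakly but has no strongly convergent subsequence.*

*Proof.* Again we assume $\varsigma_0\kappa<1$, so weak convergence follows from Proposition 1. Put $\lambda_*=(\varsigma_0+\beta/\kappa)/2$. Below, $\varepsilon<\varsigma_0-\lambda_*$ is sufficiently small, and no constant depends on it.

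*The moving block.* Use the infinite track with $\lambda_0=\varsigma_0$ and $\varepsilon_j=(\mu/4)^j\varepsilon$. Then $\lambda_j>\lambda_*$ for all $j$. The first block is $(L^2(\mathbb R),F,T_0)$ with $d=0$. Its iterates $x_n$ start from $x_0=\psi$.

Put $X_0=0$ and $X_{n+1}=X_n+\omega_j$ when $X_n\in Q_j$. Let $z_n=\psi(\cdot-X_n)$, and let $n_j$ be the first index with $X_n\in Q_j$. Then $19/\omega_j\le n_{j+1}-n_j\le21/\omega_j$, and hence

$$19/\omega_j\le n_{j+1}\le42/\omega_j,\qquad n_j\le\mu n_{j+1}/10.\tag{22}$$

For $j\ge1$, define

$$h_j=n_j^{2/3},\qquad W_j=\{n:|n-n_j|\le3h_j/\mu\}.$$

For small $\varepsilon$, we have $W_j\subset[n_j/2,2n_j]$, so these windows are disjoint. We shall arrange that

$$\varsigma_n=\lambda_j\quad\text{whenever }n_j\le n<n_{j+1}\text{ and }n\text{ lies in no window}.\tag{23}$$

Let us check that (23) suffices. Take $n_j\le n<n_{j+1}$. By (5), $z_{n+1}=U_{V_{\lambda_j}}z_n$. By Lemma 2(i), the error $\|\Phi_{\varsigma_n}z_n-z_{n+1}\|$ is $O(\varepsilon_j^{22})$ outside the windows and $O(\varepsilon_j^{11})$ inside them. By (22), there are $O(\varepsilon_j^{-12})$ indices of the first kind and $O(\varepsilon_j^{-8})$ of the second. Consequently,

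$$\sup_n\|x_n-z_n\|\le K\sum_j\varepsilon_j^3\le1/2.$$

Thus $\|x_n-x_{n'}\|\ge\sqrt2-1$ whenever $|X_n-X_{n'}|\ge1$. Since $X_n\to\infty$, no subsequence converges strongly.

*The background block.* Add the space $L^2(0,2\rho)$ with $T=I$, $(fy)(t)=ty(t)$, and initial function $1$. Its $n$-th iterate is at least $(1-\varsigma_0t)^n$ pointwise. Let $B_n$ be the norm of the part of $fv_n$ in the first two blocks. For any step sizes in $[\beta/\kappa,\varsigma_0]$, integration over $0<t<2\rho/(n+1)$ and Lemma 1 give, respectively,

$$B_n\ge c(n+1)^{-3/2},\qquad\sum_nB_n^2\le K_0.\tag{24}$$

*The trigger blocks.* For each $j\ge1$, add a copy of $\ell^2(\mathbb N_0)$ with

$$T(y_0,y_1,\dots)=(y_1,y_2,\dots),\qquad f(y_0,y_1,\dots)=(\kappa y_0,0,0,\dots).$$

Its initial vector is $\theta_j\phi_j$. Here $\phi_j$ is the indicator of the integers in $[\mu n_j-h_j,\mu n_j+h_j]$, normalized to have norm one, and $\theta_j\ge0$ will be chosen below. For given step sizes, write the zeroth coordinate of $v_n$ in this block as $\theta_js_{j,n}$.

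Let $Z_n$ be a sum of $n$ independent variables taking the values $0,1,2$ with probabilities $1-\alpha$, $\alpha(1-\varpi)$, $\alpha\varpi$. Then $(S^n\phi_j)(i)=\mathbb E\,\phi_j(i+Z_n)$. The operator $R(\varsigma_n)$ only multiplies coordinate zero by a number in $[0,1]$, and this coordinate never affects the others. Hence

$$\alpha(1-\varpi)\,\mathbb E\,\phi_j(1+Z_n)\le s_{j,n}\le\mathbb E\,\phi_j(Z_{n+1}).$$

For small $\varepsilon$, this yields

$$s_{j,n}=0\quad\text{if }n\le2n_{j-1},\tag{25}$$

$$s_{j,n}^2\ge c/h_j\quad\text{if }|n-n_j|\le h_j/4,\tag{26}$$

$$s_{j,n}\le2\exp\big(-c\max\{n,n_j\}^{1/3}\big)\quad\text{if }n\notin W_j.\tag{27}$$

Indeed, (25) follows from $Z_{n+1}\le2n+2$ and (22). In (26), Lemma 3 shows that $1+Z_n\in\operatorname{supp}\phi_j$ with probability at least $1/2$. In (27), the distance from $\mu(n+1)$ to this support is at least $\mu|n-n_j|/2\ge c\max\{n,n_j\}^{2/3}$, and Lemma 3 applies again.

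Put $A_n^2=\kappa^2\sum_j\theta_j^2s_{j,n}^2$. Then

$$\|fv_n\|^2=A_n^2+B_n^2,\qquad\kappa^2A_n^2\le\|f^2v_n\|^2\le\kappa^2A_n^2+4\rho^2B_n^2.$$

Since $4\rho=\beta/\varsigma_0$ and $\beta/\kappa<\lambda_*$, there is a constant $K_1$ such that

$$\kappa A_n\le2\rho B_n\ \Longrightarrow\ \varsigma_{n+1}=\varsigma_n,\qquad A_n\ge K_1B_n\ \Longrightarrow\ \varsigma_{n+1}\le\lambda_*.\tag{28}$$

Let $\Lambda_j=\varsigma_{1+\max W_j}$ be the step size just after $W_j$. At least $h_j/4$ indices of $W_j$ are covered by (26). At one of them, $B_n^2\le(4/h_j)\sum_{i\in W_j}B_i^2$. So there is a constant $K_2$ such that

$$\theta_j^2\ge K_2\sum_{i\in W_j}B_i^2\ \Longrightarrow\ \Lambda_j\le\lambda_*.\tag{29}$$

Set $\Theta=\sqrt{K_0K_2}$, and suppose that all $\theta_j\le\Theta$. If $n$ lies in no window $W_j$ with $\theta_j\ne0$, then (27) gives

$$A_n\le2\kappa\Theta\,e^{-cn^{1/3}/2}\sum_{j\ge1}e^{-cn_j^{1/3}/2}.$$

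The last sum tends to zero with $\varepsilon$. By (24) and (28), the step size therefore does not change at any such $n$, once $\varepsilon$ is small.

*Choice of the amplitudes.* We choose $\theta_j\in[0,\Theta]$ successively so that $\Lambda_j=\lambda_j$, keeping all later amplitudes zero at each stage. By (25), later choices do not affect $B_n$ or $\varsigma_{n+1}$ for $n\le2n_j$.

Suppose that $\theta_1,\dots,\theta_{j-1}$ have been chosen. By (21) and (24), $\Lambda_j$ depends continuously on $\theta_j$. At $\theta_j=0$ it equals $\lambda_{j-1}$. At $\theta_j=\Theta$ it is at most $\lambda_*$, by (24) and (29). Some intermediate value therefore gives $\Lambda_j=\lambda_j$.

Since $\lambda_j>\lambda_*$, (29) forces $\theta_j^2<K_2\sum_{i\in W_j}B_i^2$. The windows are disjoint, so (24) bounds every partial sum of $\sum_j\theta_j^2$ by $\Theta^2$. Thus the full initial vector belongs to the orthogonal sum of all blocks, and its run satisfies (23). □

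Proposition 1, Remark 2, and the two theorems give an exact threshold.

**Corollary 1.** *For the fixed parameters of Section 2 and any $\kappa>0$, the following are equivalent:*

*(i) $\varsigma_0\kappa\le\beta$.*

*(ii) There is a positive sequence $\sigma_n\to0$ such that $\sup_nr(u_n)/\sigma_n<\infty$ for every run of Algorithm 1 on every linear problem with constant $\kappa$.*

*(iii) Every run of Algorithm 1 on every linear problem with constant $\kappa$ converges strongly.*

*Remark 3.* The theorems apply with $\kappa$ arbitrarily close to $\beta/\varsigma_0$. All step sizes then lie in the arbitrarily short interval $[\beta/\kappa,\varsigma_0]$. The examples have $\varsigma_0\|f\|<1$, so Proposition 1(ii) applies to them when the rule is switched off. By Proposition 1(i), their best residual among the first $n$ iterates is $O(n^{-1/2})$ even when it is switched on.

*Remark 4.* Both failures need the fixed point step. Consider a linear problem with $T=I$ and $\varsigma_0\kappa<1$. The operators $R(\varsigma_n)$ commute with $f$, so $\|fu_n\|$ is nonincreasing and hence $O(n^{-1/2})$. By Lemma 1, their products tend to zero on the range of $f$. This range is dense in $(\ker f)^\perp$ by monotonicity, so $u_n$ converges strongly.

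*Remark 5.* Theorem 1(i) also holds for the nonmonotone rule $\varsigma_{n+1}=\min\{\varsigma_n+\pi_n,\gamma_n\}$ of [5], with any $\pi_n\ge0$. In that part, $H'=\{0\}$ and $\lambda_0<\varsigma_0$. For small $\varepsilon$, (19) gives $\gamma_n\le\lambda_0+O(\varepsilon^3)\le\varsigma_0$ throughout the induction. The proof uses the rule only through $\min\{\varsigma_n,\gamma_n\}\le\varsigma_{n+1}\le\min\{\varsigma_0,\gamma_n\}$, which then remains valid.

## Data Availability

This paper is theoretical and involves no data.
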